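\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Second-Order Strong KKT Conditions for
Nonsmooth Multiobjective Fractional Programming Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the second-order strong
Karush--Kuhn--Tucker theorem of Chen, Liu, Lv, Ghosh and Yao for Borwein
properly efficient solutions of a \emph{nonsmooth multiobjective fractional
programming problem} (NMFP). The multipliers are constructed first, by
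minimizing a sum of exponentials. Their positivity is then checked along a
single sequence of feasible points. The proof uses no subdifferential,
mean-value theorem or separation theorem, and quotes nothing beyond elementary
analysis and linear algebra. It is valid in every real normed space and needs
the differentiability hypotheses only at the point under study. The primal
form of the theorem is obtained as well.
\end{abstract}

\noindent\textbf{Keywords.} Multiobjective fractional programming; strong KKT
conditions; Borwein proper efficiency; second-order Abadie-type regularity
condition.

\section{Introduction}

In \emph{multiobjective fractional programming}, several ratios are minimized
at once over a common feasible set. The usual Karush--Kuhn--Tucker (KKT)
conditions for such a problem may assign a zero multiplier to some ratio, which
then plays no part in them. The conditions are called \emph{strong} when every
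objective has a positive multiplier. To obtain them, one generally needs a
regularity condition involving the objectives as well as the constraints.

First-order strong KKT conditions for differentiable problems were given by
Maeda \cite{Maeda}. For Geoffrion properly efficient solutions, second-order
conditions were obtained by Huy, Kim and Tuyen \cite{HKT} for $C^{1,1}$ data,
and by Xiao, Tuyen, Yao and Wen \cite{XTYW} for locally Lipschitz data. Feng
and Li \cite{FengLi} treated Borwein properly efficient solutions of smooth
problems by means of the projective second-order tangent cone. Chen, Liu, Lv,
Ghosh and Yao \cite[Theorem 3.2]{CLLGY} extended the result of \cite{FengLi}
to ratios of locally Lipschitz functions on a reflexive Banach space, under a
\emph{generalized second-order Abadie-type regularity condition} (GSOARC).

The proof in \cite{CLLGY} has several layers. Quotient rules are obtained by
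reference to Su and Hang \cite{SuHang}. A second-order estimate is derived from
Lebourg's mean-value theorem, a bound on Clarke subgradients, the extraction
of a convergent sequence of subgradients, and the closedness of the
subdifferential map. A primal system is then shown to be inconsistent by
reference to the proof of \cite[Lemma 4.1]{FengLi}. Finally, a theorem of the
alternative is quoted.

\begin{framed}
\noindent
The aim of this paper is to prove \cite[Theorem 3.2]{CLLGY} at full strength
directly from the definitions. The result is Theorem \ref{thm:dual} below. Its
proof consists of one identity for quotients, one minimization in $\R^N$ and
the sum of two inequalities.
\end{framed}

We reverse the usual order of the argument. The minimization, which makes no
use of efficiency, produces nonnegative multipliers together with one element
of the second-order linearizing cone. At this element, the linearization of
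every objective with a zero multiplier is negative. By GSOARC and the two
inequalities, the vector of linearized objective values is tangent to the upper
image of the feasible set. Borwein's definition then says that this vector is
zero, so no objective has a zero multiplier. Since the upper image is stable
under adding nonnegative vectors, upper estimates suffice. No subsequence has to
be extracted, and no cases have to be distinguished among the objectives.

Several ingredients come from earlier work. Linearizing in the two variables
$(w,r)$ follows \cite{FengLi,CLLGY}. The two inequalities are the projective
version of the estimate in \cite[Lemma 2.2]{XTYW}. The statement of Lemma
\ref{lem:exp} is Tucker's complementarity theorem \cite{Tucker}. Its proof here
adapts the exponential proof of Gordan's theorem in
\cite[Section 2.2]{BorweinLewis}, with minimization over an orbit closure in
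the spirit of Kempf and Ness \cite{KempfNess}. Our contribution is the short
route from these ideas to the theorem.

Section \ref{sec:2} fixes the notation and proves the quotient rule and the
multiplier lemma. Section \ref{sec:3} proves the primal and dual necessary
conditions, and Section \ref{sec:4} concludes.

\section{Preliminaries}\label{sec:2}

Throughout, $Z$ is a real normed space and $U\subseteq Z$ is open. We write
$\R^n_+$ and $\R^n_{++}$ for the sets of vectors with nonnegative and with
positive coordinates. For $a,b\in\R^n$, the relation $a\leqq b$ means
$b-a\in\R^n_+$, and $a*b$ is the coordinatewise product. Put
$I:=\{1,\dots,p\}$, $J:=\{1,\dots,m\}$ and $K:=\{1,\dots,l\}$.

\begin{framed}
\noindent
Given $f:U\to\R^p$, $F:U\to\R^p_{++}$, $g:U\to\R^m$ and $h:U\to\R^l$, the
problem under study is
\[
\text{(NMFP)}\qquad
\left\{
\begin{array}{ll}
\min & \varphi(x):=\bigl(f_1(x)/F_1(x),\dots,f_p(x)/F_p(x)\bigr)^\top\\[2pt]
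\text{s.t.} & x\in X:=\{x\in U:\ g(x)\leqq0,\ h(x)=0\}.
\end{array}\right.
\]
We fix $x_0\in X$ and set $s:=\varphi(x_0)$.
\end{framed}

\begin{definition}[\cite{Clarke,PalesZeidan}]
Let $\vartheta:U\to\R$ be Lipschitz near $x_0$. Its \emph{Clarke} and
\emph{P\'ales--Zeidan} directional derivatives are
\begin{align*}
\vartheta^\circ(x_0;v)&:=\limsup_{y\to x_0,\ t\to0^+}
   \frac{\vartheta(y+tv)-\vartheta(y)}{t},\\
\vartheta^{\circ\circ}(x_0;v)&:=\limsup_{t\to0^+}
   \frac{\vartheta(x_0+tv)-\vartheta(x_0)-t\vartheta^\circ(x_0;v)}{t^2/2}.
\end{align*}
The function is \emph{regular} at $x_0$ if the one-sided directional derivative
$\vartheta'(x_0;\cdot)$ exists and equals $\vartheta^\circ(x_0;\cdot)$. It is
\emph{G\^ateaux differentiable} at $x_0$ if $\vartheta'(x_0;\cdot)$ exists and
is a continuous linear functional, denoted by $\vartheta'_G(x_0)$. When the
following limit exists in $\R$, we write
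\[
\vartheta''(x_0;v):=\lim_{t\to0^+}
   \frac{\vartheta(x_0+tv)-\vartheta(x_0)-t\vartheta'(x_0;v)}{t^2/2}.
\]
Derivatives of vector-valued functions are taken coordinatewise.
\end{definition}

\begin{definition}
The \emph{contingent cone} $T(\Omega,a)$ of a set $\Omega$ at $a\in\Omega$
consists of all $d$ for which there are $\tau_n\to0^+$ and $d_n\to d$ with
$a+\tau_nd_n\in\Omega$. Put
\[
J(x_0):=\{j\in J:g_j(x_0)=0\},\qquad
J(x_0,v):=\{j\in J(x_0):g_j^\circ(x_0;v)=0\}.
\]
The set $D(x_0)$ of \emph{critical directions} consists of all
$v\in T(X,x_0)$ such that
\[
\varphi^\circ(x_0;v)\leqq0,\qquad g_j^\circ(x_0;v)\le0\ \ (j\in J(x_0)),\qquad
h^\circ(x_0;v)=0.
\]
\end{definition}

All the calculus that we need comes from the identity \eqref{eq:id} below.

\begin{proposition}\label{prop:quot}
Let $a,b:U\to\R$ be Lipschitz near $x_0$, with $b>0$. Suppose that $b$ is
regular and G\^ateaux differentiable at $x_0$ and that $b''(x_0;v)$ exists.
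Then $q:=a/b$ is Lipschitz near $x_0$, and
\begin{align}
b(x_0)\,q^\circ(x_0;w)&=a^\circ(x_0;w)-q(x_0)\,b'(x_0;w)\qquad(w\in Z),
   \label{eq:q1}\\
b(x_0)\,q^{\circ\circ}(x_0;v)&=a^{\circ\circ}(x_0;v)-q(x_0)\,b''(x_0;v)
   -2q^\circ(x_0;v)\,b'(x_0;v).\label{eq:q2}
\end{align}
\end{proposition}

\begin{proof}
For $x,y\in U$,
\begin{equation}\label{eq:id}
b(x)\,[q(x)-q(y)]=a(x)-a(y)-q(y)\,[b(x)-b(y)].
\end{equation}
As $q$ and $1/b$ are bounded near $x_0$, this shows that $q$ is Lipschitz
there. When $y\to x_0$ and $t\to0^+$, the quotient $[b(y+tw)-b(y)]/t$ has upper
limit $b^\circ(x_0;w)$ and lower limit $-b^\circ(x_0;-w)$. Both equal
$b'(x_0;w)$. Hence \eqref{eq:q1} follows from \eqref{eq:id} with $x=y+tw$ on
dividing by $t$ and taking upper limits.

Write
$R_\vartheta(t):=\vartheta(x_0+tv)-\vartheta(x_0)-t\vartheta^\circ(x_0;v)$.
By \eqref{eq:id} and \eqref{eq:q1},
\[
b(x_0+tv)R_q(t)=R_a(t)-q(x_0)R_b(t)-t\,q^\circ(x_0;v)\,[b(x_0+tv)-b(x_0)].
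\]
After division by $t^2/2$ the last two terms converge, and taking upper limits
gives \eqref{eq:q2}.
\end{proof}

\begin{remark}
The last term of \eqref{eq:q2} is missing from
\cite[Proposition 2.1(iv)]{CLLGY}. It is needed in general: for $a(x)=x$ and
$b(x)=1+x$ one has $q^{\circ\circ}(0;1)=-2$, whereas
$a^{\circ\circ}(0;1)=b''(0;1)=0$. We shall see that it vanishes under the
hypotheses of the theorems, so their statements are unaffected.
\end{remark}

The next lemma will supply the multipliers.

\begin{lemma}\label{lem:exp}
Let $E$ be a real vector space and let $A:E\to\R^N$ be linear. There exist
$c\in\R^N_+$ and $z\in E$ such that
\[
c^\top Au=0\ \text{ for all }u\in E,\qquad Az\leqq0,\qquad
(Az)_\alpha<0\ \text{ whenever }c_\alpha=0.
\]
\end{lemma}

\begin{proof}
Let $M\subseteq\R^N_+$ be the closure of $\{\exp(Au):u\in E\}$, where $\exp$
acts coordinatewise. The sum of the coordinates has compact sublevel sets in
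$M$, so it attains its minimum at some $c\in M$. For each $u\in E$, the curve
$t\mapsto c*\exp(tAu)$, $t\in\R$, stays in $M$. Differentiating its coordinate
sum at $t=0$ gives $c^\top Au=0$.

Choose $u_n$ with $\exp(Au_n)\to c$. Let $B$ be obtained from $A$ by setting to
zero the coordinates with $c_\alpha=0$, and let $S:B(E)\to E$ be a linear right
inverse of $B$. The sequence $Bu_n$ is bounded, and so is $ASBu_n$ because
$B(E)$ is finite-dimensional. Thus $z_n:=u_n-SBu_n$ satisfies
$(Az_n)_\alpha=0$ if $c_\alpha>0$, and $(Az_n)_\alpha\to-\infty$ if
$c_\alpha=0$. Take $z=z_n$ with $n$ large.
\end{proof}

\section{Second-order strong KKT necessary conditions for NMFP}\label{sec:3}

We first recall the solution concept and the regularity condition. The primal
and the dual condition are then deduced, independently of each other, from
Lemma \ref{lem:tan}.

\begin{definition}[\cite{Borwein}]
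The point $x_0$ is a \emph{Borwein properly efficient solution} of NMFP if
\begin{equation}\label{eq:Bor}
T\bigl(\varphi(X)+\R^p_+,\,s\bigr)\cap(-\R^p_+)=\{0\}.
\end{equation}
\end{definition}

From now on, fix $v\in D(x_0)$. For a scalar or vector-valued function
$\vartheta$, put
\[
L_\vartheta(w,r):=\vartheta^\circ(x_0;w)+r\,\vartheta^{\circ\circ}(x_0;v),
\qquad (w,r)\in Z\times\R.
\]

\begin{definition}[\cite{Penot,FengLi,CLLGY}]\label{def:cones}
The \emph{projective second-order tangent cone}
$\widetilde T^2=\widetilde T^2(X,x_0,v)$ consists of all
$(w,r)\in Z\times\R_+$ for which there are $t_n\to0^+$, $0<r_n\to r$ and
$w_n\to w$ such that
\[
t_n/r_n\to0\qquad\text{and}\qquad x_0+t_nv+\tfrac12r_n^{-1}t_n^2w_n\in X.
\]
The \emph{projective second-order linearizing cone} is
\[
\widetilde C^2:=\bigl\{(w,r)\in Z\times\R_+:\ L_\varphi(w,r)\leqq0,\ \
L_{g_j}(w,r)\le0\ (j\in J(x_0,v)),\ \ L_h(w,r)=0\bigr\}.
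\]
GSOARC holds at $x_0$ in the direction $v$ if
$\widetilde C^2\subseteq\widetilde T^2$.
\end{definition}

\begin{remark}
The factor $r_n^{-1}$ appears in \cite[Lemma 2.3]{CLLGY} but not in the printed
\cite[Definition 3.2]{CLLGY}. Our theorems cover both readings, because GSOARC
without the factor implies GSOARC as stated here. Indeed, assume the former, let
$(w,r)\in\widetilde C^2$ and put $r_n:=r+1/n$. Since
$r_n^{-1}(w,r)\in\widetilde C^2$, there are $t_n\in(0,n^{-2})$ and $u_n$ with
$\|u_n-w/r_n\|<1/n$ and $x_0+t_nv+\frac12t_n^2u_n\in X$. Then
$w_n:=r_nu_n\to w$ and $t_n/r_n\to0$, so $(w,r)\in\widetilde T^2$.
\end{remark}

\begin{framed}
\begin{assumption}\label{ass}
For all $i\in I$, $j\in J$ and $k\in K$:
\begin{enumerate}[(i)]
\item $f_i,F_i,g_j,h_k$ are Lipschitz near $x_0$ and regular at $x_0$, and
$f_i^{\circ\circ}(x_0;v)$, $g_j^{\circ\circ}(x_0;v)$,
$h_k^{\circ\circ}(x_0;v)$ are finite;
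\item $F_i$ is G\^ateaux differentiable at $x_0$, and $F_i''(x_0;v)$ exists.
\end{enumerate}
\end{assumption}
\end{framed}

This is \cite[Assumption 3.1]{CLLGY}, imposed only at $x_0$ and for the
direction $v$. By Proposition \ref{prop:quot}, it implies that $\varphi$ is
Lipschitz near $x_0$ and that $\varphi^{\circ\circ}(x_0;v)$ is finite.

\begin{lemma}\label{lem:tan}
Let $x_0$ be Borwein properly efficient and let Assumption \ref{ass} hold. If
$(w,r)\in\widetilde T^2$ and $L_\varphi(w,r)\leqq0$, then $L_\varphi(w,r)=0$.
\end{lemma}

\begin{proof}
Take $t_n,r_n,w_n$ from Definition \ref{def:cones}, and put
\[
\tau_n:=t_n^2/(2r_n)\to0^+,\qquad y_n:=x_0+t_nv\to x_0,\qquad
x_n:=y_n+\tau_nw_n\in X.
\]
The Lipschitz property gives $\varphi(x_n)=\varphi(y_n+\tau_nw)+o(\tau_n)$.
Hence, by the definitions of $\varphi^\circ$ and $\varphi^{\circ\circ}$ and
because $\varphi^\circ(x_0;v)\leqq0$,
\[
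\varphi(x_n)-\varphi(y_n)\leqq\tau_n\bigl[\varphi^\circ(x_0;w)+o(1)\bigr],
\qquad
\varphi(y_n)-s\leqq r_n\tau_n\bigl[\varphi^{\circ\circ}(x_0;v)+o(1)\bigr].
\]
The sum of these inequalities says that
\[
s+\tau_n\bigl[L_\varphi(w,r)+o(1)\bigr]\in\varphi(x_n)+\R^p_+ .
\]
So $L_\varphi(w,r)\in T(\varphi(X)+\R^p_+,s)$, and \eqref{eq:Bor} applies.
\end{proof}

\begin{theorem}[Primal condition]\label{thm:primal}
Let $x_0$ be a Borwein properly efficient solution of {\rm NMFP}, and let
Assumption \ref{ass} and {\rm GSOARC} hold for $v\in D(x_0)$. Put
\[
P_i(w,r):=f_i^\circ(x_0;w)+rf_i^{\circ\circ}(x_0;v)
 -s_i\bigl(\langle F'_{i,G}(x_0),w\rangle+rF_i''(x_0;v)\bigr),\qquad i\in I.
\]
Then no $(w,r)\in Z\times\R_+$ satisfies
\[
P(w,r)\leqq0,\qquad P(w,r)\ne0,\qquad L_{g_j}(w,r)\le0\ \ (j\in J(x_0,v)),
\qquad L_h(w,r)=0.
\]
\end{theorem}

\begin{proof}
By GSOARC and Lemma \ref{lem:tan}, $L_\varphi$ vanishes on $\widetilde C^2$.
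This cone contains $(v,0)$, so $\varphi^\circ(x_0;v)=0$, and Proposition
\ref{prop:quot} gives $P_i=F_i(x_0)L_{\varphi_i}$. A solution of the system
would therefore be a point of $\widetilde C^2$ at which $L_\varphi\neq0$.
\end{proof}

\begin{theorem}[Dual condition]\label{thm:dual}
Let $x_0$ be a Borwein properly efficient solution of {\rm NMFP}, and let
Assumption \ref{ass} and {\rm GSOARC} hold for $v\in D(x_0)$. Suppose that all
$f_i$, $g_j$ and $h_k$ are G\^ateaux differentiable at $x_0$. Then there are
$\lambda\in\R^p_{++}$, $\mu\in\R^m_+$ and $\nu\in\R^l$ with
\begin{gather}
\sum_{i\in I}\lambda_i\bigl(f'_{i,G}(x_0)-s_iF'_{i,G}(x_0)\bigr)
 +\sum_{j\in J}\mu_jg'_{j,G}(x_0)+\sum_{k\in K}\nu_kh'_{k,G}(x_0)=0,
 \label{eq:k1}\\
\sum_{i\in I}\lambda_i\bigl(f_i^{\circ\circ}(x_0;v)-s_iF_i''(x_0;v)\bigr)
 +\sum_{j\in J}\mu_jg_j^{\circ\circ}(x_0;v)
 +\sum_{k\in K}\nu_kh_k^{\circ\circ}(x_0;v)\ge0,\label{eq:k2}\\
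\mu_jg_j(x_0)=0\quad\text{and}\quad
\mu_j\langle g'_{j,G}(x_0),v\rangle=0\qquad(j\in J).\label{eq:k3}
\end{gather}
\end{theorem}

\begin{proof}
Let $A$ be the map on $Z\times\R$ whose coordinates are
\[
L_{\varphi_i}\ (i\in I),\qquad L_{g_j}\ (j\in J(x_0,v)),\qquad
\pm L_{h_k}\ (k\in K),\qquad (w,r)\mapsto-r.
\]
It is linear by regularity, G\^ateaux differentiability and \eqref{eq:q1}, and
$\widetilde C^2=\{u:Au\leqq0\}$. Take $c$ and $z$ from Lemma \ref{lem:exp}. The
identity $c^\top A=0$ reads
\begin{equation}\label{eq:mult}
\sum_{i\in I}c_iL_{\varphi_i}(w,r)+\sum_{j\in J}\mu_jL_{g_j}(w,r)
 +\sum_{k\in K}\nu_kL_{h_k}(w,r)=\kappa r\qquad\text{for all }(w,r).
\end{equation}
Here $c_i,\mu_j,\kappa\ge0$, each $\nu_k$ is a difference of two coordinates of
$c$, and $\mu_j:=0$ for $j\notin J(x_0,v)$. In particular, \eqref{eq:k3} holds.

Since $z\in\widetilde C^2\subseteq\widetilde T^2$, Lemma \ref{lem:tan} gives
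$L_\varphi(z)=0$. But $L_{\varphi_i}(z)<0$ whenever $c_i=0$. Hence
$\lambda_i:=c_i/F_i(x_0)>0$ for every $i\in I$.

It remains to evaluate \eqref{eq:mult}. At $(v,0)$ it gives
$\sum_ic_i\varphi_i^\circ(x_0;v)=0$. All the terms are nonpositive, so
$\varphi^\circ(x_0;v)=0$, and the last term of \eqref{eq:q2} vanishes for each
$q=\varphi_i$. By \eqref{eq:q1} and \eqref{eq:q2}, the identity
\eqref{eq:mult} now gives \eqref{eq:k1} at the points $(w,0)$ and
\eqref{eq:k2} at the point $(0,1)$.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item Theorems \ref{thm:primal} and \ref{thm:dual} contain Theorems 3.1 and 3.2
of \cite{CLLGY}, respectively. The conclusions are the same, while $Z$ need not
be reflexive or complete. The choice $v=0$ gives the first-order strong KKT
conditions.
\item For $p=1$, $F\equiv1$, $U=Z$, linear $f,g,h$ and $x_0=v=0$, GSOARC is
automatic and Theorem \ref{thm:dual} is Farkas' lemma. Every proof of the
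theorem must therefore prove or quote a fact of that strength. Here this is
done in the proof of Lemma \ref{lem:exp}.
\end{enumerate}
\end{remark}

\section{Conclusions}\label{sec:4}

The second-order strong KKT theorem for NMFP has been proved by elementary
means in an arbitrary normed space. The multipliers come from a
finite-dimensional minimization. Borwein proper efficiency and GSOARC are each
used once, at a single element of the linearizing cone, to show that the
multipliers of the objectives are positive. This positivity also removes the
cross term from the second-order quotient rule.

G\^ateaux differentiability of $f$, $g$ and $h$ serves only to make the map $A$
linear. A version of Lemma \ref{lem:exp} for sublinear maps, under a suitable
closedness condition, would be the natural starting point for a multiplier rule
without that hypothesis.

\end{document}
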